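\documentclass[journal,onecolumn,a4paper,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\DMC}{\mathrm{DMC}}
\newcommand{\ach}{\$_{\mathrm{ach}}}
\newcommand{\opt}{\$_{\mathrm{opt}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Least-Squares Proof of Nasser's Characterization of the Shannon Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon proposed to rank channels by their ability to simulate one another. For finite alphabets, Nasser proved that $W'$ contains $W$ exactly when $W'$ does at least as well as $W$ in every blind randomized in the middle game. We give a short, self-contained proof that all five conditions in his theorem are equivalent. Let $P$ be the best least-squares simulation of $W$ by $W'$. Then $1+W-P$, divided by its number of entries, is a normalized and positive payoff function, and comparing the two channels in this one game forces $P=W$ whenever $W'$ does at least as well. The proof needs no convex-product channels or skew-compositions, and it invokes no minimax, separation or Carath\'eodory theorem.
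\end{abstract}

\section{Introduction}

In \cite{Shannon}, Shannon ranked noisy channels by their ability to imitate one another. In his terminology, $W'$ contains $W$ when a transmitter and a receiver who share a source of randomness can make $W'$ behave exactly like $W$ by processing its input and its output.

If only the output may be processed, one obtains the older ordering by degradedness. The Blackwell--Sherman--Stein theorem \cite{Blackwell51,Sherman,Stein} describes it through the payoffs of decision problems. Several short proofs of that theorem are available, for instance \cite{Cremer} and \cite{Oliveira}.

In \cite[Theorem~2]{Nasser} (see also \cite{NasserJournal}), Nasser obtained the analogous description of the Shannon ordering of finite-alphabet channels. He showed that containment is equivalent to each of four comparisons of payoffs in a family of games. His proof develops convex-product channels and their skew-composition, uses the Carath\'eodory theorem to show that these channels form a compact set, and ends with the minimax theorem.

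In \cite[Theorem~2]{LS}, L\"ammel and Shikhman proved a version for two channels with the same alphabets, comparing optimal values over all real payoff matrices. They show that the channels contained in a given one form a polytope, and then apply the separation theorem. Theirs is the simplest earlier argument that we know of, and the closest to ours. In \cite{Jencova}, Jen\v{c}ov\'a derived a much more general comparison theorem, covering approximate simulation, from the minimax theorem. In \cite{ZT}, Zhang and Tepedelenlio\u{g}lu used linear programming and least squares to compute simulations.

In this paper, we prove Nasser's theorem in full without calling on any duality theorem. We write down one payoff function and use the hypothesis once, for that function. The only existence result needed is that a continuous function on a compact set has a minimum. Two of the ingredients are borrowed. The reduction to deterministic encoders and decoders is Shannon's \cite{Shannon}, and it also underlies \cite{LS} and \cite{ZT}. The nearest-point computation is the classical one behind the separation theorem \cite{vNM} and Blackwell's approachability theorem \cite{Blackwell56}. What we add is the observation that, for channels, a fixed shift and scaling turns the least-squares residual into an admissible payoff function. The hard implication then takes a few lines.

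\section{Preliminaries}

\subsection{Notations}

Every alphabet in this paper is finite and nonempty. We write $[n]=\{1,\ldots,n\}$, and $\Delta_{\cX}$ stands for the simplex of probability distributions on $\cX$. On $\mathbb{R}^{\cX\times\cY}$ we use
$$\langle A,B\rangle=\sum_{x,y}A(x,y)B(x,y),\qquad \|A\|^2=\langle A,A\rangle,$$
and $\one$ is the array whose entries all equal $1$.

\subsection{The space of channels from $\cX$ to $\cY$}

We regard the set $\DMC_{\cX,\cY}$ of channels from $\cX$ to $\cY$ as a subset of $\mathbb{R}^{\cX\times\cY}$, the $(x,y)$ entry of $W$ being $W(y|x)$. The entries of a channel lie in $[0,1]$ and add up to $|\cX|$. Hence any $A,B\in\DMC_{\cX,\cY}$ satisfy
\begin{equation}
\label{eqDiff}
\one+A-B\geq 0\ \text{ entrywise},\qquad \langle\one,A-B\rangle=0.
\end{equation}

Composition, given by $(T\circ W)(z|x)=\sum_y T(z|y)W(y|x)$, is associative and linear in each factor. A mapping $f:\cX\to\cY$ gives the deterministic channel $D_f$ with $D_f(f(x)|x)=1$. Each $R\in\DMC_{\cX,\cY}$ is a convex combination of these:
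\begin{equation}
\label{eqDet}
R=\sum_{f:\cX\to\cY}\Big(\prod_{x\in\cX}R(f(x)|x)\Big)D_f.
\end{equation}
Indeed, the weights are the law of a random mapping $F$ whose values $F(x)\sim R(\cdot|x)$ are independent, so the $(x,y)$ entry on the right is $\Pr[F(x)=y]=R(y|x)$.

\section{Shannon ordering and BRM games}

A channel $W'\in\DMC_{\cX',\cY'}$ \emph{contains} $W\in\DMC_{\cX,\cY}$ if
\begin{equation}
\label{eqContain}
W=\sum_{i=1}^n\alpha(i)\,T_i\circ W'\circ R_i
\end{equation}
for some $n\geq1$, $\alpha\in\Delta_{[n]}$, $R_i\in\DMC_{\cX,\cX'}$ and $T_i\in\DMC_{\cY',\cY}$.

We recall the games of \cite{Nasser}. A \emph{blind randomized in the middle (BRM) game} is specified by a channel $W\in\DMC_{\cX,\cY}$, two alphabets $\cU,\cV$ and a \emph{payoff function} $l:\cU\times\cV\to\mathbb{R}$. One calls $l$ \emph{normalized and positive} when $l\in\Delta_{\cU\times\cV}$. A \emph{strategy} $S$ consists of an integer $n\geq 1$, a distribution $\alpha\in\Delta_{[n]}$, and mappings $f_i:\cU\to\cX$ and $g_i:\cY\to\cV$ for $i\in[n]$. Against the symbol $u\in\cU$, it earns
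$$\$(u,S)=\sum_{i=1}^n\alpha(i)\sum_{y\in\cY}W(y|f_i(u))\,l(u,g_i(y)).$$
The \emph{achievable payoff region} $\ach(l,W)$ is the set of vectors $(\$(u,S))_{u\in\cU}$ obtained as $S$ varies. The \emph{optimal average payoff} $\opt(l,W)$ is the supremum, over this region, of the average of the coordinates.

Grouping the outputs $y$ by the value of $g_i(y)$ gives $\$(u,S)=\sum_v Q(v|u)\,l(u,v)$, where $Q=\sum_i\alpha(i)\,D_{g_i}\circ W\circ D_{f_i}$. As $S$ varies, $Q$ runs through the convex hull
$$K_{\cU,\cV}(W)=\operatorname{conv}\{D_g\circ W\circ D_f\;:\;f:\cU\to\cX,\ g:\cY\to\cV\}\subset\DMC_{\cU,\cV}.$$
There are finitely many pairs $(f,g)$, so this set is a linear image of a simplex and is compact. Thus
\begin{equation}
\label{eqPay}
\begin{aligned}
\ach(l,W)&=\Big\{\Big(\sum_{v\in\cV}Q(v|u)\,l(u,v)\Big)_{u\in\cU}\;:\;Q\in K_{\cU,\cV}(W)\Big\},\\
\opt(l,W)&=\frac{1}{|\cU|}\max_{Q\in K_{\cU,\cV}(W)}\langle l,Q\rangle.
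\end{aligned}
\end{equation}

\section{The characterization of the Shannon ordering}

\begin{theorem}[Nasser \cite{Nasser}]
\label{theMain}
For channels $W\in\DMC_{\cX,\cY}$ and $W'\in\DMC_{\cX',\cY'}$ with finite alphabets, the five statements below are equivalent. In (b)--(e), $\cU$ and $\cV$ range over all finite alphabets.
\begin{itemize}
\item[(a)] $W'$ contains $W$.
\item[(b)] $\ach(l,W)\subset\ach(l,W')$ for all $l:\cU\times\cV\to\mathbb{R}$.
\item[(c)] $\opt(l,W)\leq\opt(l,W')$ for all $l:\cU\times\cV\to\mathbb{R}$.
\item[(d)] $\ach(l,W)\subset\ach(l,W')$ for all $l\in\Delta_{\cU\times\cV}$.
\item[(e)] $\opt(l,W)\leq\opt(l,W')$ for all $l\in\Delta_{\cU\times\cV}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (a) holds. For any $f:\cU\to\cX$ and $g:\cY\to\cV$, Equation \eqref{eqContain} gives
$$D_g\circ W\circ D_f=\sum_{i=1}^n\alpha(i)\,(D_g\circ T_i)\circ W'\circ(R_i\circ D_f).$$
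Expanding the two channels in parentheses by \eqref{eqDet} shows that this sum lies in $K_{\cU,\cV}(W')$. Taking convex hulls, we get $K_{\cU,\cV}(W)\subset K_{\cU,\cV}(W')$, and (b) follows from \eqref{eqPay}.

Enlarging a region cannot lower a supremum over it, so (b) implies (c) and (d) implies (e). Also, (d) is a special case of (b), and (e) is a special case of (c).

Suppose that (e) holds. Let $P$ minimize $\|W-P\|$ over the compact convex set $K=K_{\cX,\cY}(W')$, and put
\begin{equation}
\label{eqWitness}
l_P=\frac{\one+W-P}{|\cX||\cY|}.
\end{equation}
By \eqref{eqDiff}, $l_P\in\Delta_{\cX\times\cY}$. Let $Q$ maximize $\langle l_P,Q\rangle$ over $K$. The identity mappings show that $W\in K_{\cX,\cY}(W)$, so (e) and \eqref{eqPay} give $\langle l_P,W\rangle\leq\langle l_P,Q\rangle$. Since $\langle\one,W-Q\rangle=0$, this says that
\begin{equation}
\label{eqObtuse}
\langle W-P,\,W-Q\rangle\leq0.
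\end{equation}
For $0<t<1$, the channel $(1-t)P+tQ$ belongs to $K$, so it is no closer to $W$ than $P$ is:
$$\|W-P\|^2\leq\|(1-t)(W-P)+t(W-Q)\|^2\stackrel{(\ast)}{\leq}(1-t)\|W-P\|^2+t^2\|W-Q\|^2,$$
where $(\ast)$ uses \eqref{eqObtuse} and $(1-t)^2\leq1-t$. Hence $\|W-P\|^2\leq t\|W-Q\|^2$, and letting $t\to0$ gives $W=P\in K$. Every element of $K$ has the form \eqref{eqContain}, so (a) holds.
\end{proof}

\section{Two consequences of the proof}

The proof of Theorem \ref{theMain} is complete and does not depend on this section. We record what it yields in each of the two possible cases, keeping $W$ and $W'$ as in the theorem. When containment fails, it names a game that detects the failure.

\begin{corollary}
Suppose that $W'$ does not contain $W$, and let $P$ be the point of $K_{\cX,\cY}(W')$ nearest to $W$. Then $\opt(l_P,W)>\opt(l_P,W')$.
\end{corollary}
\begin{proof}
The derivation of (a) from (e) used only the inequality $\opt(l_P,W)\leq\opt(l_P,W')$.
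\end{proof}

When containment holds, optimal strategies can be averaged into an approximate simulation. The iteration is an instance of the approachability scheme of \cite{Blackwell56}. Call a channel \emph{pure} if it equals $D_g\circ W'\circ D_f$ for some $f:\cX\to\cX'$ and $g:\cY'\to\cY$.

\begin{corollary}
Suppose that $W'$ contains $W$, and let $Q_1$ be any pure channel. For $n\geq1$, put $P_n=\frac1n(Q_1+\cdots+Q_n)$, define $l_{P_n}$ by \eqref{eqWitness}, and let $Q_{n+1}$ maximize $\langle l_{P_n},\cdot\rangle$ among pure channels. Then $\|W-P_n\|^2\leq 2|\cX|/n$ for every $n\geq 1$.
\end{corollary}
\begin{proof}
By linearity, $Q_{n+1}$ also maximizes $\langle l_{P_n},\cdot\rangle$ over $K_{\cX,\cY}(W')$. Condition (e) holds, and the derivation of \eqref{eqObtuse} did not use the minimality of $P$. Therefore $\langle W-P_n,W-Q_{n+1}\rangle\leq0$, and
$$(n+1)^2\|W-P_{n+1}\|^2=\|n(W-P_n)+(W-Q_{n+1})\|^2\leq n^2\|W-P_n\|^2+\|W-Q_{n+1}\|^2.$$
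Every $Q\in\DMC_{\cX,\cY}$ satisfies $\|W-Q\|^2\leq\sum_{x,y}|W(y|x)-Q(y|x)|\leq2|\cX|$. Induction now gives $n^2\|W-P_n\|^2\leq2|\cX|n$.
\end{proof}

\section{Discussion}

The proof is simpler than the earlier ones in three respects:
\begin{itemize}
\item A strategy is recorded only through the channel that it induces from $\cU$ to $\cV$, as in \cite{LS}. This removes the convex-product channels and the skew-composition of \cite{Nasser}, together with Proposition~1 and Lemmas~2--4 of that paper.
\item The minimax theorem used in \cite{Nasser} and \cite{Jencova}, and the separation theorem used in \cite{LS}, are replaced by the expansion of one square. It involves only the three channels $W$, $P$ and $Q$.
\item The weakest condition, (e), is treated directly. A functional supplied by the separation theorem has entries of unknown sign and size, and must afterwards be moved into $\Delta_{\cX\times\cY}$. The function \eqref{eqWitness} is there from the start.
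\end{itemize}
Finiteness of the alphabets, which is also assumed in \cite{Nasser}, enters through \eqref{eqDet}, the normalization in \eqref{eqWitness}, and the compactness of $K$. We make no claim about infinite alphabets or about the topological questions raised in \cite{Nasser}.

\end{document}
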